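# Optimal Sensitivity Learning for Differentially Private Outsourcing of Anomaly Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data owner who outsources anomaly detection wants enough noise to hide typical records, and no more. The DPOAD framework of Mohammady et al. learns this noise level from the data and guarantees $(\epsilon,\gamma)$-random differential privacy (RDP). Its main theorem rests on a sample size linear in the domain size $N$. We show that neither $N$ nor $\epsilon$ needs to enter the sample size. A deterministic sampler at the owner side reaches the ideal sensitivity, up to slack $\alpha$ in the quantile level and with confidence $1-\beta$, from $O(\gamma\log(1/\beta)/\alpha^2)$ excerpts. This is optimal even without privacy. The sampler works for every distribution and dimension and spends none of the budget $\epsilon$. The entire transcript, including the learnt sensitivities, satisfies pure RDP. We also treat the setting in which the analyst must learn from the Laplace releases alone. There we prove matching upper and lower bounds that are logarithmic in $N$ and cubic in $1/\epsilon$.

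**Index Terms:** random differential privacy, sensitivity sampling, outsourcing, sample complexity.

## I. Introduction

Devices and small organizations often leave anomaly detection to a managed security service provider (MSSP) that they do not trust with raw data. Differential privacy (DP) protects such data, but noise calibrated to the worst possible record also hides the anomalies. Random differential privacy [2] offers a compromise, since it requires the noise to cover only a $1-\gamma$ fraction of neighboring datasets. The right sensitivity is then a quantile of an unknown distribution, and it has to be learnt from the private data.

Mohammady et al. [1] proposed DPOAD for this purpose. It privately learns the data distribution on a domain of size $N$, draws $m$ sensitivities from the estimate, and uses the $k$th smallest. Their main theorem [1, Theorem IV.2] gives values of $m$ and $k$ under which a release is $(\epsilon,\gamma)$-RDP. The learning step takes a number of samples linear in $N$.

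Private quantile estimation can reduce this cost. However, every DP quantile estimator needs a sample size that grows with $N$ [7]. We ask what the cost is when RDP is the goal, and distinguish two settings.

- In the *owner-side setting*, the owner maintains a small set of counters and selects the sensitivity. Anomaly detection remains outsourced. This asks little of the owner, who already sorts $m$ sensitivities in Algorithm 1 of [1].
- In the *MSSP-side setting*, the owner only adds Laplace noise. The MSSP selects each sensitivity from the earlier releases.

**Main Idea.** An owner cannot simply use an empirical quantile of real sensitivities. For a continuous distribution, redrawing one sample moves that quantile with probability about $2\gamma(1-\gamma)$, which exhausts the allowance $\gamma$. We round the quantile upward to a grid formed by about $\sqrt{m/\gamma}$ further samples. A given grid point is rarely the one selected, and a given sample rarely pushes the quantile across a grid point. The leakage falls to the order of the sampling error.

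At the MSSP side, we lower the sensitivity by at most a factor of two at a time. Each reduction is certified by deconvolving the releases made at the current noise level.

**Contributions.** Table I compares the sample sizes.

- We prove pure $(\epsilon,\gamma)$-RDP for an unbounded stream, with $k/m=1-\gamma+O(\sqrt{\gamma/m})$ and no bound on the domain (Theorem IV.1). The sample size matches the non-private lower bound (Theorem IV.5).
- We give an MSSP-side learner that, with high probability, never uses too small a sensitivity (Theorem IV.3). Its cost is logarithmic in $N$ (Theorem IV.6).
- We prove minimax and per-distribution lower bounds for that setting. They also show that a learning phase at the initial noise level needs $\Omega(N^3/\epsilon^3)$ releases to reach a constant sensitivity (Theorem IV.7).

**Table I.** Samples needed to calibrate with slack $\alpha$ at constant confidence.

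| Method | Sample size |
|---|---|
| DPOAD [1], using [4] | $O(N/\alpha^2+N/(\epsilon\alpha))$ |
| Local DP quantile [9] | $O(\log N/(\epsilon^2\alpha^2))$ |
| Central pure DP quantile [5] | $O(\gamma/\alpha^2+\log N/(\epsilon\alpha))$ |
| Central approximate DP quantile [7], [8] | grows with $\log^*N$ |
| **Owner side (this paper)** | $\Theta(\gamma/\alpha^2)$ |
| **MSSP side, releases only (this paper)** | $\Theta\big((\log(N/u)+\eta^{-3})/(\epsilon^3\alpha^2)\big)$ |

The last row counts the releases needed to come within a factor $1+\eta$ of the target sensitivity $u$. It omits a factor $\log\log(1/(\eta\alpha))$ in the upper bound, which disappears at high confidence.

Section II gives the background and Section III describes the two learners. Section IV contains the analysis. Section V discusses related work, and Section VI concludes.

## II. Background

### A. Notions and Notations

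**Data.** A record is the contribution of one individual. Records are i.i.d. from an unknown distribution $P$ and arrive in disjoint excerpts $D_1,D_2,\dots$ of equal size. A fixed query $q$, symmetric in the records, maps an excerpt to $\mathbb R^d$. Examples are histogram counts and their scores under a fixed disentangling map [1].

**Sensitivity.** Let $D'$ be an excerpt $D$ with one record redrawn from $P$. Define
$$G=\|q(D)-q(D')\|_1,\qquad g(x)=\mathbb P(G>x),\qquad \Delta^*(v)=\min\{x\ge0:g(x)\le v\}$$
for $0<v<1$. Thus, for $x\ge0$, we have $g(x)\le v$ exactly when $x\ge\Delta^*(v)$. If $V$ is uniform on $(0,1)$, then $\Delta^*(V)$ has the law of $G$.

**Standard Inequalities.** Besides the inequalities of Hoeffding and Pinsker, we use three facts.

- For $W\sim\mathrm{Bin}(m,p)$ and $x>0$, we have $\mathbb P(W\le m(p-x))\le e^{-mx^2/(2p)}$ and $\mathbb P(W\ge m(p+x))\le e^{-mx^2/(2p+2x/3)}$.
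- The Kolmogorov error of an empirical CDF on $n$ i.i.d. samples exceeds $x$ with probability at most $2e^{-2nx^2}$ [10]. Its second moment is therefore at most $1/n$.
- The two error probabilities of any test between $P$ and $P'$ sum to at least $\frac12e^{-\mathrm{KL}(P\|P')}$ [11, Chapter 2].

### B. Random Differential Privacy

Two probability measures are *$\epsilon$-close* if each is at most $e^\epsilon$ times the other on every event.

**Definition II.1** ([2]). A mechanism is *$(\epsilon,\gamma)$-RDP* if the following holds for every record position. When that record is redrawn from $P$, the output distributions on the two datasets are $\epsilon$-close with probability at least $1-\gamma$. This probability is over the data only.

Hall et al. state the definition for symmetric mechanisms. A stream is ordered, so we require it at every position. The theorems of [1] and [3] also include the randomness of the calibration in the outer probability. We call their notion *averaged RDP*.

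### C. Laplace Mechanism

For excerpt $t$, the owner releases
$$Y_t=q(D_t)+\mathrm{Lap}(\Delta_t/\epsilon)^{\otimes d},\tag{1}$$
with independent noise and $\mathrm{Lap}(0)=0$. Two such laws with parameter $\Delta$ are $\epsilon$-close exactly when their centers are within $\ell_1$ distance $\Delta$. Hence $\Delta^*(\gamma)$ is the smallest fixed sensitivity that gives $(\epsilon,\gamma)$-RDP. We say that $\Delta$ *has slack $\alpha$* if
$$\Delta^*(\gamma)\le\Delta\le\Delta^*(\gamma-\alpha).$$

### D. Pain-Free Algorithm and DPOAD

The Pain-Free algorithm [3] assumes that $P$ can be sampled without any privacy concern. It draws $m$ copies of $G$ and uses the $k$th smallest. It gives averaged RDP when, for some $0<\rho<\min\{\gamma,1/2\}$,
$$m\ge\frac{\ln(1/\rho)}{2(\gamma-\rho)^2},\qquad k\ge m\Big(1-\gamma+\rho+\sqrt{\tfrac{\ln(1/\rho)}{2m}}\Big).$$

DPOAD samples from a private estimate of $P$ instead. Its choice of $m$ and $k$ is derived from the bound of [4], under which
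$$O\Big(\frac{N+\log(1/\beta)}{\alpha^2}+\frac{N\log(1/\beta)}{\epsilon\alpha}\Big)$$
samples give total variation error $\alpha$ with probability $1-\beta$. Our proofs use neither result.

## III. The Sensitivity Learning Framework

### A. The Building Blocks

*1) Snapped Sampler.* The inputs are *samples* $G_1,\dots,G_m$, *pivots* $A_1,\dots,A_J$, and an index $k$. The output $\hat\Delta$ is the smallest pivot that is at least the order statistic $G_{(k)}$. If there is no such pivot, the output is the largest pivot.

Put $r=m+1-k$ and $\nu(x)=\#\{i:G_i>x\}$. A pivot $x$ is at least $G_{(k)}$ exactly when $\nu(x)<r$, and we then say that it *qualifies*. If the pivots arrive first, the sampler needs only one counter per pivot.

*2) Distribution Learning from Releases.* Suppose that $Y_t=X_t+\mathrm{Lap}(b)$ for $t\le n$, with i.i.d. real $X_t$. Fix a grid width $h>0$. Let $K(z)=3z^2-2z^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. For $j\in\mathbb Z$, set
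$$\tilde F_j=\frac1n\sum_{t=1}^n\Big(K-\frac{b^2}{h^2}K''\Big)\Big(j+1-\frac{Y_t}h\Big),\qquad
\hat F_j=\sup_{j_1\le j}\ \inf_{j_2\ge j}\ \frac{\tilde F_{j_1}+\dots+\tilde F_{j_2}}{j_2-j_1+1}.\tag{2}$$
The first formula removes the bias caused by the noise [12]. The second is isotonic regression.

The sequence $\hat F_j$ is nondecreasing. Since $\tilde F_j$ equals $0$ far to the left and $1$ far to the right, so does $\hat F_j$. Thus $jh\mapsto\hat F_j$ is a CDF on $h\mathbb Z$.

*3) Sampling from the Learnt Distribution.* A *block* consists of $2n$ releases at the same scale $b$. Its two halves give independent estimates $\hat F$ and $\hat F'$. Draw $m$ independent pairs from $\hat F\times\hat F'$, and let $S_1,\dots,S_m$ be their absolute differences. The *candidate* of the block is
$$\Gamma=S_{(k)}+2h,\qquad k=\lceil m(1-\gamma+\rho)\rceil,\qquad\rho=105/\sqrt m.\tag{3}$$
It is defined whenever $\rho\le\gamma$.

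### B. The Framework

*1) Sensitivity Update at the Data Owner Side.* The stream is divided into epochs $s=0,1,2,\dots$. The parameters $m_s,J_s,k_s$ are given in Theorem IV.1.

- **Step 1:** Epoch $s$ consists of $m_s+J_s$ disjoint pairs of excerpts. For each pair, replace the first record of the first excerpt by the first record of the second. Compute the resulting $\ell_1$ change in $q$. These numbers are i.i.d. copies of $G$.
- **Step 2:** Run the snapped sampler with index $k_s$, using the first $J_s$ numbers as pivots and the rest as samples. Publish its output $\hat\Delta_s$.
- **Step 3:** Release every excerpt of epoch $s\ge1$ by (1) with $\Delta_t=\hat\Delta_{s-1}$. Hold epoch $0$ until epoch $1$ ends, and then release it with $\hat\Delta_1$.

The MSSP runs its detector on the releases. The *transcript* consists of all $\hat\Delta_s$ and all $Y_t$.

*2) Sensitivity Update at the MSSP Side.* As in the proof in [1], we consider one histogram bin. Each excerpt is a single count $X_t\in[0,N]$, so $g(x)=\mathbb P(|X-X'|>x)$. Throughout this setting, $0<\epsilon\le1$, $0<\gamma\le1/3$ and $0<\beta\le1/2$.

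The learner passes through levels $L=N,N/2,N/4,\dots$. It enters level $L$ with $\Delta=L$ and makes attempts $\ell=1,2,\dots$ as follows.

- **Step 1:** Collect $B_\ell$ fresh blocks at the current $\Delta$, with $n=\lceil2^\ell/\epsilon^3\rceil$. Here $B_\ell$ is the least odd integer that is at least $8\ln(\ell^3/\beta)$.
- **Step 2:** For each integer $1\le i\le\ell/3$, put $h=L2^{-i}$ and $m=2^{\ell-3i}$. If (3) is defined, compute the median of the $B_\ell$ candidates.
- **Step 3:** Replace $\Delta$ by the minimum of $\Delta$ and these medians. If the result is at most $L/2$, set $\Delta=L/2$ and enter the next level.

## IV. Analysis

We first prove the privacy guarantees, and then show that the sample sizes are optimal. The letters $C,C_0,c$ denote positive absolute constants.

### A. Privacy Analysis

*1) Privacy Guarantee at the Data Owner Side.* The following is our main theorem.

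**Theorem IV.1.** *Let $\epsilon>0$, $0<\gamma\le1/2$ and $\lambda\ge1$. Put $m_0=m_1=\lceil64\lambda/\gamma\rceil$ and $m_{s+1}=2m_s$ for $s\ge1$, and let*
$$\rho_s=\sqrt{\gamma\lambda/m_s},\qquad J_s=\lceil\lambda/\rho_s\rceil,\qquad k_s=\lceil m_s(1-\gamma+7\rho_s)\rceil+1.$$
*Then, for every $P$ and $q$:*

*(a) The entire transcript is $(\epsilon,\gamma)$-RDP.*

*(b) If $11\rho_s<\gamma$, then $\hat\Delta_s$ has slack $11\rho_s$ with probability at least $1-4e^{-\lambda}$.*

*Proof.* The main step is the stability of the sampler. Counts are discrete, so the argument must allow arbitrary ties.

**Lemma IV.2.** *Let $J\ge2$ and $1\le r\le m/2$, and let the inputs of the snapped sampler be i.i.d. copies of $G$. Then*
$$\mathbb E\,g(\hat\Delta)\le\frac r{m+1}+\frac1{J+1}.\tag{4}$$
*Suppose that a second input vector has the same law and agrees with the first outside one fixed coordinate. Then the two outputs differ with probability at most*
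$$2\max\Big\{\frac1J,\ \frac{rJ}{m^2}+\frac{\sqrt r}m\Big\}.\tag{5}$$

*Proof of the lemma.* We always have
$$\hat\Delta\ge\min\{G_{(k)},\max_jA_j\}.\tag{6}$$
By exchangeability, a fresh copy of $G$ strictly exceeds $G_{(k)}$ with probability at most $r/(m+1)$. It strictly exceeds every pivot with probability at most $1/(J+1)$. This proves (4).

For (5), delete the exceptional coordinate and run the sampler with the same qualifying rule $\nu(x)<r$. The result is the same for both vectors. It therefore suffices to bound the probability that deletion changes the output, and to double that bound.

Deleting a pivot changes the output only if it is the unique pivot equal to $\hat\Delta$. At most one pivot has this property. By symmetry, the probability is at most $1/J$.

Deleting the sample $G_i$ changes the output only if some pivot value $x$ satisfies $\nu(x)=r$ and $G_i>x$. Let $\varphi(p)=\binom mrp^r(1-p)^{m-r}$. For a fixed $x$, this event has probability $(r/m)\varphi(g(x))$. The pivots are independent of the samples, so the deletion probability is at most
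$$\frac rm\ \mathbb E\sum_{x\in\{A_1,\dots,A_J\}}\varphi(g(x)),\tag{7}$$
where each distinct value is counted once.

Write a generic pivot as $A=\Delta^*(V)$ with $V$ uniform, and let $\mu(x)=\mathbb P(G=x)$. Then $g(A)\le V\le g(A)+\mu(A)$. Extend $\varphi$ by zero outside $[0,1]$ and define
$$\bar\varphi(v)=\max\{\varphi(p):v-1/J\le p\le v\}.$$
Call $x$ *light* if $\mu(x)\le1/J$, and *heavy* otherwise.

- If $A$ is light, then $\varphi(g(A))\le\bar\varphi(V)$. So the light values contribute at most $J\,\mathbb E[\bar\varphi(V);A\text{ light}]$ to the expectation in (7).
- A heavy value $x$ contributes at most $\varphi(g(x))$. The event $g(x)<V<g(x)+1/J$ has probability $1/J$, and on it $A=x$ and $\bar\varphi(V)\ge\varphi(g(x))$. So $x$ contributes at most $J\,\mathbb E[\bar\varphi(V);A=x]$.

The expectation in (7) is thus at most $J\int\bar\varphi$. The function $\varphi$ is unimodal with mode $r/m$ and has integral $1/(m+1)$. The graph of $\bar\varphi$ is obtained from it by inserting a plateau of length $1/J$ at the mode. Hence, by Stirling's bounds,
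$$J\int\bar\varphi=\frac J{m+1}+\varphi\Big(\frac rm\Big)\le\frac Jm+\sqrt{\frac m{2\pi r(m-r)}}\le\frac Jm+\frac1{\sqrt r}.$$
Substituting into (7) proves (5). ∎

We return to the theorem and omit the index $s$ where possible. We have $\rho\le\gamma/8$, $m\rho\ge8$, $2\le J\le2\lambda/\rho$ and $r=\lfloor m(\gamma-7\rho)\rfloor$. It follows that $1\le r\le m/2$ and $r\ge m(\gamma-8\rho)$, and that
$$\frac1J\le\rho,\qquad\frac{rJ}{m^2}\le\frac{2\gamma\lambda}{m\rho}=2\rho,\qquad\frac{\sqrt r}m\le\rho.$$
So (4) is at most $\gamma-6\rho$, and (5) is at most $6\rho$.

(a) Redraw a record of an excerpt $D_t$ in epoch $s$, obtaining $D_t'$. This affects at most one input of $\hat\Delta_s$ and no input of any other epoch. Hence the whole sequence of sensitivities is unchanged, except with probability at most $6\rho_s$.

The excerpt is released with $\hat\Delta_{s'}$, where $s'=|s-1|$. This value is independent of $(D_t,D_t')$, and $\rho_{s'}\ge\rho_s$. Therefore
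$$\mathbb P\big(\|q(D_t)-q(D_t')\|_1>\hat\Delta_{s'}\big)=\mathbb E\,g(\hat\Delta_{s'})\le\gamma-6\rho_s.$$

With probability at least $1-\gamma$ over the data, neither bad event occurs. Fix such a pair of datasets. The sensitivities are deterministic and identical for both. The two laws of $(Y_1,Y_2,\dots)$ are product measures that differ only in factor $t$, where they are $\epsilon$-close. So the transcripts are $\epsilon$-close.

(b) Represent each input as $\Delta^*(V)$, with independent uniform variables $V$. By (6), $\hat\Delta\ge\Delta^*(\gamma)$ if at least $r$ samples and at least one pivot have $V\le\gamma$. These two conditions fail with probabilities at most $e^{-49\rho^2m/(2\gamma)}\le e^{-\lambda}$ and $(1-\gamma)^J\le e^{-\lambda}$.

Now put $p=\gamma-10\rho$. Except with probability $(1-\rho)^J\le e^{-\lambda}$, some pivot has $V\in[p-\rho,p]$. Its value $x$ lies in $[\Delta^*(p),\Delta^*(\gamma-11\rho)]$, and every sample above $x$ has $V<p$. Since $r\ge m(p+2\rho)$, the number of samples with $V<p$ reaches $r$ with probability at most
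$$\exp\Big(-\frac{4\rho^2m}{2p+4\rho/3}\Big)\le e^{-\lambda}.$$
Outside these events $x$ qualifies, so $\hat\Delta\le x\le\Delta^*(\gamma-11\rho)$. ∎

*2) Privacy Guarantee at the MSSP Side.* A *learner* chooses each $\Delta_t\ge0$ from $Y_1,\dots,Y_{t-1}$ and its own randomness. It is *$\beta$-safe* on a class of distributions if, for every $P$ in the class,
$$\mathbb P\big(g(\Delta_t)\le\gamma\text{ for all }t\big)\ge1-\beta.$$
So with probability $1-\beta$, every release is $(\epsilon,\gamma)$-RDP given the preceding transcript. In particular $\mathbb E\,g(\Delta_t)\le\gamma+\beta$. For $\beta<\gamma$, running the learner with $\gamma-\beta$ in place of $\gamma$ gives the averaged guarantee of [1].

**Theorem IV.3.** *The MSSP-side learner is $\beta$-safe on all distributions on $[0,N]$.*

*Proof.* We first analyze one block.

**Lemma IV.4.** *If $n\ge m\max\{1,(b/h)^3\}$, the candidate (3) satisfies $\mathbb P(\Gamma<\Delta^*(\gamma))\le1/4$. For every $u\ge0$ with $g(u)\le\gamma-2\rho$, it also satisfies $\mathbb P(\Gamma>u+4h)\le1/4$.*

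*Proof of the lemma.* **Bias.** For bounded $f$ with Lipschitz derivative and $Z\sim\mathrm{Lap}(b)$, two integrations by parts give $\mathbb E[f(x+Z)-b^2f''(x+Z)]=f(x)$. Hence
$$F_j:=\mathbb E\tilde F_j=\mathbb E\,K(j+1-X/h).$$
Define $\tilde X$ by rounding $X\in[jh,(j+1)h)$ down to $jh$ with probability $K(j+1-X/h)$, and up to $(j+1)h$ otherwise. Then $F_j=\mathbb P(\tilde X\le jh)$ and $|\tilde X-X|\le h$. The tail $\tilde g(x)=\mathbb P(|\tilde X-\tilde X'|>x)$ therefore satisfies
$$g(x+2h)\le\tilde g(x),\qquad\tilde g(x+2h)\le g(x).\tag{8}$$

**Pointwise error.** Write $\tilde F_j-F_j=U_j+W_j$, where $U_j$ and $W_j$ are the centered contributions of $K$ and $K''$. Since $K'$ is a probability density, $\sup_j|U_j|$ is at most the Kolmogorov error of the empirical CDF of the $Y_t$. Its $L^2$ norm is at most $1/\sqrt m$.

The functions $y\mapsto K''(j+1-y/h)$ have disjoint supports, and $\int(K'')^2=12$. The density of $Y_t$ is at most $1/(2b)$. So a sum of $l$ consecutive $W_j$ has variance at most
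$$\frac1n\cdot\frac{b^4}{h^4}\cdot\frac{12lh}{2b}\le\frac{6l}m.$$

Fix $j$ and a direction. Let $M$ be the supremum over $l\ge1$ of the absolute average of the first $l$ terms $W_j,W_{j\pm1},\dots$ in that direction. For $2^i\le l<2^{i+1}$, the partial sum splits into at most one dyadic interval of each length $1,2,\dots,2^i$. All these intervals lie within the first $2^{i+1}$ terms. For each length, the largest squared interval sum has expectation at most $6\cdot2^{i+1}/m$, by adding the variances. Consequently,
$$\mathbb EM^2\le\sum_{i\ge0}\frac{(i+1)^2}{4^i}\cdot\frac{6\cdot2^{i+1}}m=\frac{144}m.$$

Taking $j_2=j$ in (2) bounds $\hat F_j$ from above, and taking $j_1=j$ bounds it from below. Since $F$ is nondecreasing, the positive and negative parts of the error satisfy
$$\|(\hat F_j-F_j)_\pm\|_2\le13/\sqrt m\qquad\text{for every }j.\tag{9}$$

**Tail error.** Fix a grid point $x=\kappa h\ge0$. For CDFs $\Phi,\Phi'$ on the grid, let $T(\Phi,\Phi')$ be the probability that independent draws from them differ by more than $x$. This function is symmetric, and
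$$T(\Phi,\Phi')=\mathbb E_{Ih\sim\Phi'}\big[\Phi_{I-\kappa-1}+1-\Phi_{I+\kappa}\big].$$
Decompose
$$T(\hat F,\hat F')-\tilde g(x)=\big[T(\hat F,\hat F')-T(F,\hat F')\big]+\big[T(\hat F',F)-T(F,F)\big].$$
Each bracket averages a difference of two pointwise errors over an index that is independent of those errors. By (9) and Jensen's inequality, its positive and negative parts each have $L^2$ norm at most $26/\sqrt m$.

Let $\hat g(x)$ be the fraction of the $S_i$ above $x$. Sampling adds an error of $L^2$ norm at most $1/(2\sqrt m)$, so $\|(\hat g(x)-\tilde g(x))_\pm\|_2\le\rho/2$. By Markov's inequality, a deviation of at least $\rho$ in a specified direction has probability at most $1/4$.

**Conclusion.** The first claim is trivial if $\Delta^*(\gamma)\le2h$. Otherwise, let $x$ be the largest grid point with $x+2h<\Delta^*(\gamma)$. By (8), $\tilde g(x)>\gamma$. The event $\Gamma<\Delta^*(\gamma)$ forces $S_{(k)}\le x$, and hence $\hat g(x)\le\gamma-\rho$.

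For the second claim, let $x$ be the largest grid point that is at most $u+2h$. Then $\tilde g(x)=\tilde g(u+2h)\le\gamma-2\rho$. The event $\Gamma>u+4h$ forces $\hat g(x)\ge(m-k+1)/m>\gamma-\rho$. ∎

The learner meets the hypothesis of the lemma, because $b/h\le2^i/\epsilon$ and $n\ge m8^i/\epsilon^3$. Condition on the past and apply Hoeffding's inequality. A median in attempt $\ell$ violates a specified conclusion of the lemma with probability at most
$$e^{-B_\ell/8}\le\beta/\ell^3.\tag{10}$$

If $\Delta^*(\gamma)=0$, there is nothing to prove. Otherwise, exactly one level satisfies $L/2<\Delta^*(\gamma)\le L$. All earlier levels keep $\Delta\ge L$. The learner can therefore go below $\Delta^*(\gamma)$ only if a median at this one level does. The probability of that is at most $\sum_{\ell\ge1}(\ell/3)\beta/\ell^3<\beta$. ∎

### B. Utility Analysis

Each coordinate of the noise has mean absolute value $\Delta_t/\epsilon$. We therefore measure utility by how soon $\Delta_t$ approaches the ideal value.

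**Theorem IV.5.** *Let $0<\alpha<\gamma\le1/2$ and $0<\beta<1/4$.*

*(a) Run the owner-side framework with $\lambda=\ln(4/\beta)$. For each $t>C\gamma\lambda/\alpha^2$, the sensitivity $\Delta_t$ has slack $\alpha$ with probability at least $1-\beta$.*

*(b) Let $\gamma\le1/3$ and $\alpha\le\gamma/4$. Suppose that an estimator, private or not, has slack $\alpha$ with probability at least $1-\beta$ for every $P$. Then it needs at least $\gamma\ln(1/(4\beta))/(18\alpha^2)$ excerpts, already when each excerpt is one bit and $q$ is the identity.*

*Proof.* (a) Let $s$ be the first epoch with $m_s\ge121\gamma\lambda/\alpha^2$. Then $m_s\le242\gamma\lambda/\alpha^2$. Since $J_j\le m_j$ for every $j$, epochs $0,\dots,s$ contain at most $8m_s$ excerpts. Every later excerpt uses some $\hat\Delta_j$ with $11\rho_j\le\alpha$, and Theorem IV.1(b) applies.

(b) For Bernoulli($p$) data, $g=2p(1-p)$ on $[0,1)$. Choose $p_\pm<1/2$ with $2p_\pm(1-p_\pm)=\gamma\pm\alpha$. Slack $\alpha$ requires the output $0$ under $p_-$ and the output $1$ under $p_+$.

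As $\gamma+\alpha\le5/12$, the slope of $2p(1-p)$ exceeds $2/3$ on $[0,p_+]$. So $p_+-p_-\le3\alpha$, and
$$\mathrm{KL}(p_-\|p_+)\le\frac{9\alpha^2}{p_+(1-p_+)}\le\frac{18\alpha^2}\gamma.$$
For $n$ excerpts, the testing inequality gives $2\beta\ge\frac12e^{-18n\alpha^2/\gamma}$. ∎

We turn to the MSSP side. Let $\tau(v)=\min\{t\ge0:\Delta_{t+1}\le v\}$ be the number of releases made before the sensitivity first reaches $v$. The margin $a(x)=\gamma-g(x)$ is nondecreasing. For $0<u\le N$ with $a(u)>0$, define
$$H(u)=\sum_{j\ge0:\ 2^ju\le N}\frac1{a(2^ju)^2}.$$

**Theorem IV.6.** *For every $P$ on $[0,N]$, every such $u$ and every $0<\eta\le1$, the MSSP-side learner satisfies*
$$\mathbb E\,\tau((1+\eta)u)\le\frac{C\Lambda}{\epsilon^3}\Big(H(u)+\frac1{\eta^3a(u)^2}\Big),\qquad\Lambda=\ln\frac1\beta+\ln\ln\frac1{\eta\,a(u)}.$$
*If $u=\Delta^*(\gamma-\alpha)>0$, this is $O\big(\Lambda(\log(N/u)+\eta^{-3})/(\epsilon^3\alpha^2)\big)$. The learner is not given $u$, $\eta$ or $\alpha$.*

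*Proof.* Fix a level $L$, a point $w\ge u$ and an integer $i\ge1$. Let $\ell_0$ be the least integer with $2^{\ell_0-3i}\ge(210/a(w))^2$. Every attempt $\ell\ge\ell_0$ uses the resolution $i$ with $2\rho\le a(w)$. By Lemma IV.4 and (10), it achieves
$$\Delta\le\max\{L/2,\ w+4L2^{-i}\}\tag{11}$$
with conditional probability at least $7/8$.

Attempt $\ell$ uses $O(2^\ell\epsilon^{-3}\ln(\ell/\beta))$ releases, and attempt $\ell_0+j$ is needed with probability at most $8^{-j}$. So the expected number of releases at this level before (11) holds is
$$O\Big(\frac{8^i\ln(\ell_0/\beta)}{\epsilon^3a(w)^2}\Big).$$

For $L\ge4u$, take $w=L/4$ and $i=4$. Then (11) ends the level. These points $w$ lie in distinct intervals $[2^ju,2^{j+1}u)$, so these levels cost $O(\Lambda H(u)/\epsilon^3)$ in total.

At most two levels satisfy $u<L<4u$. For them, take $w=u$ and $i=\lceil\log_2(16/\eta)\rceil$. Then (11) either ends the level or gives $\Delta\le(1+\eta)u$. This accounts for the second term. Levels $L\le u$ contribute nothing.

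The final bound follows from $a(2^ju)\ge\alpha$. ∎

**Theorem IV.7.** *In (a) and (b), consider any learner that is $\beta$-safe on the distributions on $\{0,\dots,N\}$. Let $u$ be a positive integer.*

*(a) For every $P$ on the integers in $[N/3,2N/3]$, if $u\le N/9$ and $a(u)>0$, then*
$$\mathbb E\,\tau(u)\ge\frac{c\ln(1/\beta)}{\epsilon^3}H(u).$$

*(b) Let $u\le N/30$, $1/u\le\eta\le1$, $0<\alpha<\gamma$ and $\alpha\le1/16$. Some $P$ on $\{0,\dots,N\}$ with $\Delta^*(\gamma-\alpha)=u$ has*
$$\mathbb E\,\tau((1+\eta)u)\ge\frac{c\ln(1/\beta)}{\epsilon^3\alpha^2}\Big(\log\frac Nu+\frac1{\eta^3}\Big).$$

*(c) Let $\hat\Delta$ be computed from $n$ releases, all with $\Delta_t\ge\Delta_0$. Suppose that it gives averaged RDP, that is, $\mathbb E\,g(\hat\Delta)\le\gamma$ for every $P$ on $\{0,\dots,N\}$. Let $u\le\min\{\Delta_0,N/2\}$. If $\mathbb P(\hat\Delta\le u)\ge3/4$ when all counts equal $\lfloor N/2\rfloor$, then $n\ge c(\Delta_0/(\epsilon u))^3$.*

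*Proof.* The *$(p,\delta)$-jitter* of $P$ is the law $P'$ of $X+\xi$. Here $\xi$ is independent of $X$, equals $\delta$ or $-\delta$ with probability $p/2$ each, and is $0$ otherwise. We write $g'$ for the function $g$ under $P'$.

**Lemma IV.8.** *If $\delta\le3b$, then $\mathrm{KL}\big(P*\mathrm{Lap}(b)\,\|\,P'*\mathrm{Lap}(b)\big)\le C_0p^2(\delta/b)^3$.*

*Proof of the lemma.* By data processing, we may take $X=0$. Let $f$ be the Laplace density, let $z=\delta/b$, and put
$$R(y)=\frac{f(y-\delta)+f(y+\delta)}{2f(y)}.$$
Then $e^{-z}\le R\le e^z$ everywhere, and $R=\cosh z$ for $|y|\ge\delta$. The interval $|y|<\delta$ has probability at most $z$ under $f$. Bounding KL by $\chi^2$ gives
$$\mathrm{KL}\le p^2\int\frac{(R-1)^2}{1-p+pR}\,f\le p^2e^z\big[(\cosh z-1)^2+z(e^z-1)^2\big]\le C_0p^2z^3.\qquad∎$$

Suppose that $P$ and its jitter are supported on $\{0,\dots,N\}$, that $0<\delta\le3v$, and that $g'(v)>\gamma$. We may assume $\mathbb E_P\tau(v)<\infty$, since otherwise the bounds below hold trivially. Let $Z$ be the log-likelihood ratio of $P$ to $P'$ for the first $\tau(v)$ releases. Safety under $P'$ and Jensen's inequality give
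$$\beta\ge\mathbb P_{P'}(\tau(v)<\infty)=\mathbb E_Pe^{-Z}\ge e^{-\mathbb E_PZ}.$$
For $t\le\tau(v)$ we have $\Delta_t>v$. So the increments of $Z$ are bounded by $\epsilon N/v$ in absolute value, and Lemma IV.8 bounds their conditional means. Optional stopping yields
$$\ln\frac1\beta\le C_0p^2\epsilon^3\ \mathbb E_P\sum_{t\le\tau(v)}\Big(\frac\delta{\Delta_t}\Big)^3.\tag{12}$$

(a) For each $v=2^ju\le N/9$, take $\delta=3v$ and $p=2a(v)$. A pair at distance above $v$ stays there if neither point moves. A pair at distance at most $v$ ends above $v$ if exactly one point moves. Hence
$$g'(v)\ge(1-p)^2g(v)+2p(1-p)(1-g(v))\ge g(v)+2p(1-2\gamma)>\gamma,$$
where we used $p+2g(v)=2\gamma$ and $\gamma\le1/3$. By (12),
$$\frac{\ln(1/\beta)}{108\,C_0\epsilon^3a(v)^2}\le\mathbb E\sum_{t\le\tau(u)}\Big(\frac v{\Delta_t}\Big)^3\mathbf 1\{v<\Delta_t\}.$$
Sum over these $v$. Each $t$ contributes at most $\sum_{i\ge0}8^{-i}=8/7$ to the right side. At most four terms of $H(u)$ have been left out, and none of them exceeds the first term. This proves (a).

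(b) Choose $w<1/4$ with $2w(1-w)=\gamma-\alpha$. Let $P$ put mass $w$ on the *far* point $\lfloor2N/3\rfloor$. Let it put mass $(1-w)/2$ on each of the *near* points $\lceil N/3\rceil$ and $\lceil N/3\rceil+u$.

The far point is at distance at least $7N/30\ge7u$ from both near points. So $\Delta^*(\gamma-\alpha)=u$, and $a=\alpha$ on $[u,N/9]$. Since $\tau((1+\eta)u)\ge\tau(2u)$, part (a) applied at $2u$ gives the logarithmic term.

Next take $v=(1+\eta)u$, $p=8\alpha\le1/2$ and $\delta=\lfloor\eta u\rfloor+1\le2\eta u$. After the jitter, a far point and a near point are still at least $3u>v$ apart. Two distinct near points end more than $v$ apart if exactly one of them moves, and moves outward. Thus
$$g'(v)\ge\gamma-\alpha+\tfrac12(1-w)^2p(1-p)>\gamma.$$
Now (12) gives $\mathbb E\,\tau(v)\ge c\ln(1/\beta)/(\epsilon^3\alpha^2\eta^3)$. Averaging the two lower bounds proves (b).

(c) Let $P'$ be the $(1,u)$-jitter of the point mass. Then $g'=1/2$ on $[0,u]$, so $\mathbb P_{P'}(\hat\Delta\le u)\le2\gamma\le2/3$. The two transcripts are therefore at total variation distance at least $1/12$. Pinsker's inequality, the chain rule and Lemma IV.8 give $nC_0(\epsilon u/\Delta_0)^3\ge1/72$. ∎

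### C. Discussion

**Optimality at the MSSP Side.** Theorems IV.6 and IV.7(b) agree up to constants whenever $\beta\le1/\ln(1/(\eta\alpha))$. Taking $\eta=1$ in Theorem IV.6 gives a stronger comparison for the distributions in Theorem IV.7(a). On each of them, our learner reaches $2u$ as fast as any safe learner reaches $u$, up to a factor $O(\Lambda/\ln(1/\beta))$.

**The Learning Phase of DPOAD.** The linear bound of [4] concerns a curator who sees the raw samples. Theorem IV.7(c) shows that it does not carry over to an analyst who sees only releases with sensitivity of order $N$. Such an analyst needs $\Omega(N^3/\epsilon^3)$ releases to reach a constant sensitivity. Repeated updates reduce the dependence on $N$ to $\log N$.

**Other Mechanisms.** Theorem IV.1 uses only the fact that query values within distance $\Delta$ give $\epsilon$-close outputs. It therefore holds for any norm and for every sensitivity-induced $\epsilon$-DP mechanism in the sense of [3], including the exponential mechanism.

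**Efficiency.** With $\lambda=1$, the owner starts releasing after $O(1/\gamma)$ excerpts, which it must buffer. Afterwards, the sampler for epoch $s$ stores $O(\sqrt{m_s/\gamma})$ pivots and counters.

**Limitations.** We assume i.i.d. records and a fixed query, so adaptive changes to the disentangling map are not covered. RDP is weaker than DP. In particular, each owner-side update publishes one sensitivity sample exactly, and Theorem IV.1 charges this to $\gamma$. The MSSP-side results concern one bin. We have not tuned the constants or run experiments.

## V. Related Work

The closest predecessor of Theorem IV.1, apart from [1], is the work of Hall, Rinaldo and Wasserman [2, Section 6]. They pair records to obtain sensitivity samples, as we do, and calibrate to their empirical quantile. Their argument is asymptotic and assumes a density. It also doubles $\epsilon$ and adds an additive failure term. Theorem IV.1 has none of these restrictions. Rubinstein and Aldà [3] give finite-sample guarantees when the calibration samples need no protection. Their condition asks for $m=\Omega(\gamma^{-2}\log(1/\gamma))$, whereas we start from $O(1/\gamma)$ private samples.

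Private quantile estimators protect the calibration in the worst case, which is more than RDP requires. Their cost grows as $\log N$ under pure DP [5], [6] and nearly as $\log^*N$ under approximate DP [7], [8]. On infinite domains the task is impossible [7]. Theorem IV.1 shows that this obstacle disappears under pure RDP. Aamand et al. [9] give optimal locally private quantile protocols based on dedicated threshold queries. Such queries can beat the rate in Theorem IV.7, which concerns learning from the Laplace releases alone. They require either separate excerpts or part of the privacy budget.

The snapped sampler draws on three known ideas. Inequality (4) is the exchangeability argument behind tolerance limits [14]. Discretizing with an auxiliary sample is used in learning with public data [15], although our pivots are private and must be protected too. Rounding to a random grid is used for replicability [16].

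At the MSSP side, the debiasing identity is classical, and Calmon et al. [12] develop it for DP. Isotonizing an inverse estimator follows van Es et al. [13], and our bound on $M$ is the Rademacher–Menshov argument. Quantile deconvolution is studied in [17], and maximum likelihood under Laplace noise in [18]. In those works the noise level is not chosen from earlier releases. Iterative shrinking of a range appears in CoinPress [19]. Paying for only one level in Theorem IV.3 is a form of fixed-sequence testing [20], and (12) uses the standard sequential change of measure [21].

## VI. Conclusion

We have determined the sample cost of sensitivity learning for random differential privacy in two settings. An owner who keeps a small set of counters learns at the optimal non-private rate, on any domain, with pure RDP for the whole transcript. An analyst who sees only Laplace releases pays a cost that is logarithmic in the domain size and cubic in $1/\epsilon$, and both dependences are necessary. Extending the analysis to drifting data and to adaptively learnt disentangling maps remains open.
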